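# A short construction of a perfect example for the BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai showed in 2013 that the BFGS method need not converge on a polynomial in four variables, even if every stepsize equals one, satisfies the Wolfe and Armijo conditions, and is the unique minimizer of a strongly convex line search function. This paper gives a short, self-contained proof of that theorem, using a new example. The quasi-Newton matrices are written in closed form, and their update reduces to factoring a difference of two squares. The objective function is obtained by Lagrange interpolation at the points where eight lines cross. No symbolic computation is needed. The polynomial has degree at most 24, and the unit stepsize is accepted for every sufficient decrease parameter in $(0,1/22]$. As in Dai's example, the iterates are bounded and the objective function is unbounded below.

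**Keywords** Unconstrained optimization · BFGS method · Nonconvex polynomial · Counterexample

**Mathematics Subject Classification** 90C53 · 90C30

## 1 Introduction

Let $f$ be a smooth, possibly nonconvex function, and suppose that we wish to solve

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Given a point $x_0$ and a symmetric positive definite matrix $B_0$, the BFGS method computes

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}, \tag{1.3}$$

where $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. Formula (1.3) is equivalent to the usual update of $H_k=B_k^{-1}$. The stepsize $\alpha_k$ is chosen by examining the line search function

$$\Psi_k(\alpha)=f(x_k-\alpha B_k^{-1}g_k).$$

It is commonly required to satisfy the Wolfe conditions

$$\Psi_k(\alpha_k)\le\Psi_k(0)+\mu\alpha_k\Psi_k'(0),\qquad \Psi_k'(\alpha_k)\ge\eta\Psi_k'(0), \tag{1.4}$$

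with $0<\mu\le\eta<1$. The first of these is the Armijo condition.

Powell [9] proved that the method with the Wolfe line search converges for smooth convex functions with bounded level sets. Without convexity it can fail. Building on a cycle found by Powell [10], Dai [3] gave a counterexample for the Wolfe line search, and Mascarenhas [6] gave one for the global line search. Later examples of Mascarenhas [7, 8] have bounded level sets and are strictly convex along the search lines, and the one in [8] has unit stepsizes. Their objective functions come from Whitney's extension theorem and have Lipschitz continuous second derivatives; they are not polynomials. Recently Diao [5] gave a two-dimensional $C^\infty$ example for arbitrary Wolfe constants, in which the iterates go to infinity and the objective function is again not a polynomial.

Dai's "perfect example" [4] combines unit stepsizes, strongly convex line search functions and a polynomial objective in four variables. We know of no other proof that these features are compatible with nonconvergence. The proof in [4] derives and solves four consistency conditions and then recovers the quasi-Newton matrices. It builds a polynomial of degree 44 in several stages, the last of which rests on an $8\times8$ determinant whose coefficients have more than forty digits. Our aim is to prove the same result by an argument that can be checked by hand.

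**Theorem 1.1** *There exist a polynomial $f$ on $\mathbb R^4$ of degree at most 24, a point $x_0$ and a symmetric positive definite matrix $B_0$ for which the method (1.2)–(1.3) with $\alpha_k\equiv1$ is well defined and has the following features.*

(a) *There is a constant $r\in(1/22,1/2)$ such that, for all $k\ge0$,*
$$\Psi_k'(0)<0,\qquad \Psi_k(1)=\Psi_k(0)+r\Psi_k'(0),\qquad \Psi_k'(1)=0.$$
*Hence the unit stepsize satisfies the Armijo, Goldstein, Wolfe and strong Wolfe conditions whenever $0<\mu\le1/22$ and $\mu\le\eta<1$.*

(b) *Each $\Psi_k$ is strongly convex on $\mathbb R$, with unique minimizer $\alpha=1$. Hence the global line search and the search for the first local minimizer both return the unit stepsize.*

(c) *The iterates are bounded, and their cluster points are the eight vertices of a regular octagon. The values $f(x_k)$ decrease to zero, while $\inf_k\|\nabla f(x_k)\|>0$.*

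The ratio corresponding to $r$ in [4] is about $0.0265$, so (a) covers all the line search parameters covered there.

Several ingredients come from earlier work. From [4], which builds on [3, 6, 10], we take iterates that spiral towards an octagon, an objective function that is linear in two of the variables, and a line search function made of two even powers and a constant. From Mascarenhas [8] we take the idea of writing $B_k$ as a sum of outer products of present and future gradients. Two classical devices also appear. Identity (2.10) below is a step of the Schur–Cohn test [2], and products of linear factors serve as a Lagrange basis in the manner of Chung and Yao [1]. No result of these papers is assumed.

The construction has two parts.

1. In Sect. 2 we write each gradient as a combination of three consecutive terms of an auxiliary sequence. This gives $B_k$ explicitly and makes consistency conditions unnecessary.
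2. In Sect. 3 we prescribe $f$ only on the search lines. The last two variables turn through a right angle at each step, where [4] uses $3\pi/4$. This makes it easy to see that the prescriptions are compatible, and the correct gradients then follow automatically.

Section 4 contains some remarks.

## 2 Prescribing the iterates, gradients and matrices

### 2.1 The forms of the iterates and gradients

We identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(z,w)$. The Euclidean inner product is denoted by $\langle\cdot,\cdot\rangle$, so that $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$ on each copy of $\mathbb C$. Matrices and transposes always refer to $\mathbb R^4$.

Let $\zeta=e^{i\pi/4}$, and let $t=0.8385\ldots$ be the smaller root of

$$2t^2-(2+3\sqrt2)\,t+1+2\sqrt2=0. \tag{2.1}$$

Define

$$b=1-\frac{\sqrt2}{t},\qquad c=\frac{b+\sqrt2}{t}.$$

The left side of (2.1) changes sign between $0.838$ and $0.839$, so $t$ lies between these numbers. In particular,

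$$|b|<1,\qquad 0<ct<1. \tag{2.2}$$

The polynomial

$$\chi(p)=(p^2-\sqrt2\,tp+t^2)(p^2+1)$$

has the four simple roots $p_1=t\zeta$, $p_2=i$, $\bar p_1$ and $\bar p_2$. The constants above are chosen so that

$$\chi(p)=p^4+bt\,p^3+ct^2p^2-t^2(p-1)(1+bp+cp^2). \tag{2.3}$$

Indeed, comparing the coefficients of $p$, $p^3$ and $p^2$ gives

$$(b-1)t=-\sqrt2,\qquad b-ct=-\sqrt2,\qquad (2c-b)t^2=1+t^2.$$

The first two equations define $b$ and $c$, and the third then becomes (2.1).

For all integers $k$, set

$$x_k=\big(\zeta^k,\ (it)^k\big),\qquad v_k=\big(V_1p_1^k,\ V_2p_2^k\big),\qquad g_k=v_k+bv_{k+1}+cv_{k+2}, \tag{2.4}$$

where

$$V_l=\frac{2t^2}{(t-p_l)\chi'(p_l)},\qquad l=1,2.$$

Put $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. For now the $g_k$ are just vectors; Sect. 3 will show that they are gradients. Since $\chi(p_1)=\chi(p_2)=0$, relation (2.3) gives

$$t\gamma_k=ct\,v_{k+2}+b\,v_{k+3}+t^{-1}v_{k+4}. \tag{2.5}$$

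**Lemma 2.1** *For every integer $k$,*

$$\langle v_k,\delta_k\rangle=-t^k,\qquad \langle v_{k+j},\delta_k\rangle=0\quad(j=1,2,3). \tag{2.6}$$

*Consequently $v_k,\dots,v_{k+3}$ form a basis of $\mathbb R^4$, and*

$$\langle g_k,\delta_k\rangle=-t^k,\qquad\langle g_{k+1},\delta_k\rangle=0. \tag{2.7}$$

*Proof* The conjugate of the $l$th component of $x_k$ is $(t/p_l)^k$. For $\delta_k$ it is therefore $(t/p_l)^k(t-p_l)/p_l$, and so

$$\langle v_{k+j},\delta_k\rangle=t^{k+2}\sum_{l=1}^2 2\operatorname{Re}\frac{p_l^{\,j-1}}{\chi'(p_l)}=t^{k+2}\sum_{\chi(p)=0}\frac{p^{\,j-1}}{\chi'(p)}.$$

For $0\le j\le3$ the function $p^{j-1}/\chi(p)$ is $O(|p|^{-2})$ at infinity, so its residues add up to zero. If $j\ge1$, its only poles are the roots of $\chi$. If $j=0$, there is one more pole, at the origin, with residue $1/\chi(0)=t^{-2}$. This proves (2.6).

By (2.6), the matrix $(\langle v_{k+j},\delta_{k+l}\rangle)_{j,l=0}^3$ is triangular with nonzero diagonal, which proves the basis property. Finally, (2.7) follows from (2.4) and (2.6). □

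### 2.2 The quasi-Newton matrices

By (2.2) and $0<t<1$, the binary quadratic form

$$E(X,Y)=(1-ct)\big[(1+ct)(X^2+Y^2/t)+2bXY\big]$$

is positive definite. Define the symmetric matrix $B_k$ by

$$\xi^TB_k\xi=\frac{\langle g_k,\xi\rangle^2}{t^k}+\frac{\langle g_{k+1},\xi\rangle^2}{t^{k+1}}+\frac{E\big(\langle v_{k+2},\xi\rangle,\langle v_{k+3},\xi\rangle\big)}{t^{k+2}},\qquad \xi\in\mathbb R^4. \tag{2.8}$$

**Lemma 2.2** *The matrices $B_k$ are positive definite, satisfy $B_k\delta_k=-g_k$, and obey the BFGS formula (1.3).*

*Proof* The right side of (2.8) is nonnegative. If it vanishes, then $\xi$ is orthogonal to $v_{k+3}$, $v_{k+2}$, $g_{k+1}$ and $g_k$. By (2.4) it is then orthogonal to $v_{k+1}$ and $v_k$ as well, so $\xi=0$ by Lemma 2.1.

The step $\delta_k$ is orthogonal to $g_{k+1}$, $v_{k+2}$ and $v_{k+3}$. Hence $B_k\delta_k=t^{-k}\langle g_k,\delta_k\rangle g_k=-g_k$.

By (2.7) we now have $\delta_k^TB_k\delta_k=\delta_k^T\gamma_k=t^k$, so (1.3) reads

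$$B_{k+1}-B_k+t^{-k}g_kg_k^T=t^{-k}\gamma_k\gamma_k^T. \tag{2.9}$$

Fix $\xi$, and let $X$, $Y$, $Z$ be its inner products with $v_{k+2}$, $v_{k+3}$, $v_{k+4}$. Evaluate both sides of (2.9) at $\xi$ as quadratic forms and multiply by $t^{k+2}$. By (2.4), (2.5) and (2.8), what must be shown is

$$(X+bY+cZ)^2-(ctX+bY+Z/t)^2=E(X,Y)-E(Y,Z)/t. \tag{2.10}$$

Both sides equal $(1-ct)(X-Z/t)\big[(1+ct)(X+Z/t)+2bY\big]$. □

### 2.3 The decrease ratio

The second complex component of $g_k$ is $i^k\Gamma$, where $\Gamma=V_2(1-c+bi)$. We have

$$t^2(1-c+bi)=(\sqrt2-t)(1-t-it),\qquad \chi'(i)=2i\,(t^2-1-\sqrt2\,ti).$$

Therefore

$$\Gamma=\frac{(\sqrt2-t)(1-t-it)}{(1+it)(t^2-1-\sqrt2\,ti)}.$$

Let $\rho=\operatorname{Re}\Gamma$ and $r=(1-t)\rho$. Then

$$r=(1-t)(\sqrt2-t)\,\frac{(1-t)\big((1+\sqrt2)t^2-1\big)+t^2(1+\sqrt2-t^2)}{(1+t^2)(1+t^4)}.$$

For $0.838<t<0.839$, the numerator of the fraction lies in $(1.31,1.32)$ and the denominator lies in $(2.54,2.55)$. Thus $0.047<r<0.049$, and in particular

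$$\frac1{22}<r<\frac12. \tag{2.11}$$

## 3 Building the objective function

### 3.1 The line search function

Define

$$\psi(\alpha)=t\rho+\frac{1-2r}{20}\,(\alpha-1)^{22}+\frac{22r-1}{20}\,(\alpha-1)^2.$$

By (2.11), $\psi$ is strongly convex on $\mathbb R$. Substitution gives

$$\psi(0)=\rho,\qquad\psi(1)=t\rho,\qquad\psi'(0)=-1,\qquad\psi'(1)=0. \tag{3.1}$$

For real $\alpha$, put

$$z_\alpha=1-\alpha+\alpha\zeta,\qquad w_\alpha=1-\alpha+i\alpha t.$$

Then the $k$th search line is

$$x_k+\alpha\delta_k=\big(\zeta^kz_\alpha,\ t^ki^kw_\alpha\big). \tag{3.2}$$

We look for $f$ in the form $f(z,w)=\langle w,\Lambda(z)\rangle$ and ask that it equal $t^k\psi(\alpha)$ on this line. The factor $t^k$ cancels, so only eight lines in the $z$-plane have to be considered.

### 3.2 Interpolating along eight lines

A map $\mathbb C\to\mathbb C$ is called polynomial here if its real and imaginary parts are polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$.

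**Lemma 3.1** *There is a polynomial map $\Lambda:\mathbb C\to\mathbb C$ of degree at most 23 such that, for all integers $k$ and all real $\alpha$,*

$$\Lambda(\zeta^k)=i^k\Gamma,\qquad \big\langle i^kw_\alpha,\ \Lambda(\zeta^kz_\alpha)\big\rangle=\psi(\alpha). \tag{3.3}$$

*Proof* Both conditions depend only on $k$ modulo 8, and we read indices in this way. The lines $L_k=\{\zeta^kz_\alpha:\alpha\in\mathbb R\}$ extend the sides of a regular octagon. They are tangent to its inscribed circle, so no three have a common point. Each is parallel to one of the others and crosses the remaining six at six distinct points. Let $\ell_k$ be a real affine function whose zero set is $L_k$.

*Step 1: values at the crossings.* Let $q=\zeta^jz_\alpha=\zeta^kz_\beta$ be the crossing of two distinct lines $L_j$ and $L_k$. We choose $\Lambda_q\in\mathbb C$ such that

$$\langle i^jw_\alpha,\Lambda_q\rangle=\psi(\alpha),\qquad\langle i^kw_\beta,\Lambda_q\rangle=\psi(\beta). \tag{3.4}$$

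Since $|z_\alpha|=|z_\beta|$ and $|z_\alpha|^2=1-(2-\sqrt2)\alpha(1-\alpha)$, either $\beta=\alpha$ or $\beta=1-\alpha$. The first case would force $\zeta^j=\zeta^k$. Hence $\beta=1-\alpha$ and $\alpha\ne1/2$.

Suppose that $\alpha\in\{0,1\}$. Exchanging the two lines if necessary, we may take $\alpha=0$, so that $q=\zeta^j$ and $k=j-1$. Set $\Lambda_q=i^j\Gamma$. The left sides of (3.4) are then $\rho$ and $t\rho$, as (3.1) requires.

For any other $\alpha$, the number

$$\overline{w_\alpha}\,w_{1-\alpha}=(1+t^2)\,\alpha(1-\alpha)+it(1-2\alpha)$$

has nonzero real and imaginary parts, so its product with a power of $i$ is never real. Thus $i^jw_\alpha$ and $i^kw_\beta$ are linearly independent over $\mathbb R$, and (3.4) has a unique solution.

The map

$$\Lambda^0(z)=\sum_q\Lambda_q\prod_{l:\ q\notin L_l}\frac{\ell_l(z)}{\ell_l(q)}$$

has degree at most 6. It takes the value $\Lambda_q$ at each crossing $q$, because every other crossing lies on a line that misses $q$.

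*Step 2: correction along the lines.* Let $\pi_k=\prod_{l\ne k}\ell_l$. As a polynomial in $\alpha$, $\pi_k(\zeta^kz_\alpha)$ has degree 6, with simple zeros at the six crossings on $L_k$. By (3.4), the polynomial $\psi(\alpha)-\langle i^kw_\alpha,\Lambda^0(\zeta^kz_\alpha)\rangle$ vanishes at these six points. Hence

$$\psi(\alpha)-\big\langle i^kw_\alpha,\Lambda^0(\zeta^kz_\alpha)\big\rangle=\pi_k(\zeta^kz_\alpha)\,h_k(\alpha) \tag{3.5}$$

for a real polynomial $h_k$ of degree at most 16. Choose a real affine function $a_k$ with $a_k(\zeta^kz_\alpha)=\alpha$, and set

$$\Lambda(z)=\Lambda^0(z)+\Big(1+\frac it\Big)\sum_{k=0}^7i^k\,\pi_k(z)\,h_k\big(a_k(z)\big). \tag{3.6}$$

The degree of $\Lambda$ is at most $7+16=23$. Every $\pi_k$ vanishes at every crossing, so $\Lambda(\zeta^k)=\Lambda^0(\zeta^k)=i^k\Gamma$. On $L_k$, all terms of the sum except the $k$th vanish. Since

$$\langle w_\alpha,\,1+i/t\rangle=(1-\alpha)+\alpha=1,$$

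the second condition in (3.3) follows from (3.5). □

### 3.3 Completing the proof of Theorem 1.1

Let $f(z,w)=\langle w,\Lambda(z)\rangle$, a real polynomial of degree at most 24. By (3.2) and (3.3),

$$f(x_k+\alpha\delta_k)=t^k\psi(\alpha)\qquad(k\in\mathbb Z,\ \alpha\in\mathbb R). \tag{3.7}$$

We claim that $\nabla f(x_k)=g_k$. The $w$-component of $\nabla f(x_k)$ is $\Lambda(\zeta^k)=i^k\Gamma$, which is also that of $g_k$. Differentiating (3.7) along the two search lines through $x_k$, and using (3.1) and (2.7), we obtain

$$\langle\nabla f(x_k),\delta_k\rangle=-t^k=\langle g_k,\delta_k\rangle,\qquad\langle\nabla f(x_k),\delta_{k-1}\rangle=0=\langle g_k,\delta_{k-1}\rangle.$$

So the $z$-component of $\nabla f(x_k)-g_k$ is orthogonal to both $\zeta^k(\zeta-1)$ and $\zeta^{k-1}(\zeta-1)$. These vectors span the plane, and the claim follows.

Now start the method at $x_0=(1,1)\in\mathbb C^2$ with the matrix $B_0$ of (2.8). By the claim, Lemma 2.2 and induction, unit stepsizes produce exactly the points (2.4) and the matrices (2.8). By (3.7), the line search functions are $\Psi_k=t^k\psi$.

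Feature (a) follows from (3.1) and (2.11). The additional inequality in the Goldstein conditions, $\Psi_k(1)\ge\Psi_k(0)+(1-\mu)\Psi_k'(0)$, holds because $r<1/2<1-\mu$. Feature (b) holds because $\psi$ is strongly convex and $\psi'(1)=0$.

Finally, the points $x_k=(\zeta^k,(it)^k)$ are bounded, and their cluster points are $(\zeta^j,0)$, $j=0,\dots,7$. We also have

$$f(x_k)=t^k\rho\downarrow0,\qquad\|\nabla f(x_k)\|\ge|\Gamma|\ge\rho>0.$$

This is feature (c), and the proof is complete. □

## 4 Concluding remarks

The example extends to every dimension $n>4$: let $f$ be independent of the extra variables, and border $B_0$ with an identity block. One can also start from the identity matrix. By the affine invariance of the method, it suffices to replace $f(x)$ by $f(B_0^{-1/2}x)$ and $x_0$ by $B_0^{1/2}x_0$. The octagon is then replaced by a linear image of itself.

The role of the auxiliary sequence can be seen by comparison with [8]. If $b=c=0$, then $g_k=v_k$, and (2.8) becomes $\sum_{j=0}^3t^{-k-j}g_{k+j}g_{k+j}^T$, which is the form of matrix used there. The two extra parameters supply the freedom to satisfy (2.3) with prescribed rotation angles in dimension four. Positive definiteness then costs only the inequalities (2.2).

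The objective function is completely specified by (3.4)–(3.6), which involve only $2\times2$ linear systems and divisions of polynomials in one variable. The proof never needs its coefficients. As in [4], it is linear in $w$ and hence unbounded below, and the modulus of strong convexity of $\Psi_k$ tends to zero with $t^k$. The three-dimensional question discussed in [4], concerning the line search that picks the first local minimizer, is not addressed here.
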